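# Optimal Asymmetric Certified Robustness via Universal Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature-convex classifier applies a convex head to a Lipschitz feature map and certifies one class with a closed-form tangent-plane radius. We determine how much of the attainable robustness this radius can capture. Call a feature map *$K$-universal* if, for every dataset whose classes are at $\ell_p$-distance $r$, some convex head classifies the data correctly and certifies radius $r/K$. For inputs in $[0,1]^d$ and $q\gtrsim d^3/r$ features, we find the optimal order of $K$ for every $p\in[1,\infty]$. It is $1+o(1)$ for $p=1$, $\Theta((\log d)^{1/p})$ for $1<p<2$, $2.216\ldots+o(1)$ for $p=2$, $\Theta(d^{1/2-1/p}+d^{1-1/p}q^{-1/p})$ for $2<p<\infty$, and $\Theta(1+d/\log q)$ for $p=\infty$. With polynomially many features, the loss is therefore independent of dimension exactly when $p\in\{1,2\}$. The lower bounds cover all Lipschitz feature maps and convex heads of unlimited size. For $p>2$, a polynomial loss persists under every norm on the feature space. Finally, we show that a different certificate, computed from the same forward and backward pass, has loss $1+\varepsilon$ for every $p$.

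## 1 Introduction

Robustness certificates usually trade tightness against cost. Randomized smoothing needs many model evaluations per input, and complete verifiers may need exponential time. Pfrommer et al. [20] proposed a cheap alternative for problems in which only one class is attacked, such as spam or malware detection. Their classifier composes a simple, fixed feature map with a learned convex function. The tangent plane of that function gives a certified radius for the sensitive class in any $\ell_p$-norm.

Their theory shows that the radius is valid and that convex heads can fit convexly separable data. It does not say whether the radius can be large. Their experiments are strongest for $\ell_1$ and weaker for $\ell_2$ and $\ell_\infty$, and they leave the choice of better feature maps to future work.

This raises the basic question about the architecture. Is there one feature map under which convex heads certify nearly all the robustness that any classifier could have? We answer this question for every $\ell_p$-norm.

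### 1.1 Problem Statement and Contributions

Let $Q=[0,1]^d$ carry the $\ell_p$-norm, and let $E$ be $\mathbb R^q$ with a norm $\|\cdot\|_E$. Given a Lipschitz map $\varphi\colon Q\to E$ and a convex head $g\colon\mathbb R^q\to\mathbb R$, the feature-convex classifier predicts the sensitive class 1 if $g(\varphi(x))>0$, and class 2 otherwise. A class 1 prediction at $x$ is unchanged by perturbations of norm less than
$$
R(x)=\frac{g(\varphi(x))}{\operatorname{Lip}(\varphi)\,\|w\|_{E^*}},\qquad w\in\partial g(\varphi(x)). \tag{1}
$$
This is proved in [20] for $E=\ell_p^q$, and the proof works for any norm.

Suppose that the two classes are at distance $r$. No classifier that is correct on class 2 can have radius greater than $r$ throughout class 1, and an unrestricted classifier attains $r$. We ask for the smallest $K$ such that (1) can always reach $r/K$.

As in [20], the feature map is not trained. We fix it before the data, knowing only $d$, $p$ and $r$. A data-dependent map could simply be the distance to class 2, which moves the entire certification problem into bounding $\operatorname{Lip}(\varphi)$.

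**Contributions.**

1. We exhibit feature maps with bounded loss for $\ell_1$ and $\ell_2$. On quantized inputs, a thermometer code makes (1) equal to the best possible $\ell_1$-radius at every sensitive point.
2. We prove lower bounds for arbitrary feature maps that match our constructions for every $p$. For $p=2$, even the limiting constant matches.
3. We show that changing the feature norm removes the logarithmic loss for $1<p<2$, but cannot remove the polynomial loss for $p>2$.
4. We give a replacement for (1) that is nearly lossless for every $p$.

The proofs are in the Supplementary Material.

### 1.2 Related Works

**Expressivity of certified models.** Input-convex neural networks [1] can represent any finite maximum of affine functions [10]. Pfrommer et al. [20] derive a universal approximation theorem for convex classifiers, which concerns labels and gives no control of (1). Anderson et al. [2] obtain exact asymmetric certificates for min-max models by solving convex programs. Universality results that account for certificates are known for interval bounds [4] and for learned Lipschitz functions [7], and limitations are known for particular Lipschitz architectures [14, 25]. To our knowledge, no bound on the best achievable value of (1) over all feature maps was known.

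**Dimension-dependent barriers.** Randomized smoothing loses a factor $d^{1/2-1/p}$ for $p>2$ [8, 13, 24]. The closest result to ours in spirit is that of Yang et al. [24], who treat all smoothing distributions through Banach space cotype. Sketching lower bounds also begin at $p=2$ [5]. These results do not cover convex heads on general features. Nor is our problem one of preserving distances: the identity map is an isometry, yet its loss is infinite for small $r$. The scale $q\approx d^{p/2}$ in our result also governs embeddings of Euclidean space into $\ell_p^q$; see Naor and Ren [17].

**Feature maps and techniques.** Our upper bounds mostly use known maps. Thermometer codes were proposed as a heuristic defense [9] and were broken in that role [3]. Random Fourier features and their uniform convergence are due to Rahimi and Recht [21]. The $p$-stable version, with its logarithmic Lipschitz factor, appears in Mendel and Naor [16] and Bartal and Gottlieb [6].

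The main work here is in the lower bounds. They borrow the use of signed powers to change exponents in a Poincaré inequality, as in Matoušek [15]. They also use Markov's polynomial inequality in the manner of Nisan and Szegedy [18] and Eskenazis and Ivanisvili [12], with truncation at degree $\log q$ as in Pisier's $K$-convexity estimate [19].

### 1.3 Notations

Throughout, $d\ge2$ and $0<r\le1$. The conjugate exponent of $p$ is $p'$, the standard basis vectors are $e_j$, and $t_+=\max\{t,0\}$. The norm of a matrix from $\ell_p$ to $\ell_a$ is $\|\cdot\|_{p\to a}$. Constants in $\lesssim$, $\gtrsim$ and $\Theta$ depend only on $p$. The term $o(1)$ tends to zero as $d\to\infty$, uniformly in the admissible $q$ and $r$. Feature maps on $Q$ extend to $\mathbb R^d$, with the same Lipschitz constant, by clipping coordinates.

## 2 Universal Feature Maps

A pair $(X_1,X_2)$ of nonempty subsets of $Q$ is *$r$-separated* if $\|x-y\|_p\ge r$ for all $x\in X_1$ and $y\in X_2$.

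**Definition 2.1.** A nonconstant Lipschitz map $\varphi\colon Q\to E$ is *$K$-universal* if every $r$-separated pair admits a convex $g$ such that:

- $g(\varphi(y))\le0$ for all $y\in X_2$;
- for each $x\in X_1$, some subgradient gives $R(x)\ge r/K$.

Let $K_p(d,q,r)$ be the infimum of such $K$ over maps into $\ell_p^q$. Let $K_p^*(d,q,r)$ be the infimum over maps into all $q$-dimensional normed spaces.

The sets may be infinite. In particular, given any classifier, we may take $X_2$ to be its class 2 region and $X_1$ to be all points where it predicts class 1 with true robust radius at least $r$. Under every data distribution, the resulting feature-convex model has at least the original class 2 accuracy. Its *certified* class 1 accuracy at radius $r/K$ is at least the original *true* robust accuracy at radius $r$.

Universality has a simple geometric form: each feature vector must be far from the convex hull of the features of all distant inputs.

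**Proposition 2.2.** *Let $L=\operatorname{Lip}(\varphi)>0$. The following are equivalent.*

1. *The map $\varphi$ is $K$-universal.*
2. *Definition 2.1 holds for pairs in which $X_1$ is a singleton and $X_2$ is finite.*
3. *For each $x\in Q$, there is $w_x$ with $\|w_x\|_{E^*}\le1$ such that*
$$
\langle w_x,\varphi(x)-\varphi(y)\rangle\ge Lr/K\quad\text{for all }y\in Q\text{ with }\|x-y\|_p\ge r. \tag{2}
$$

*In this case, the head can be chosen so that every subgradient works. For finite $X_1$, it can be an input-convex ReLU network with at most $|X_1|$ hidden neurons.*

Taking $\|x-y\|_p=r$ in (2) shows that $K\ge1$. Also, (2) fails if $\varphi$ is affine on a segment of length $2r$. Hence the maps $x\mapsto x$ and $x\mapsto(x-\mu,|x-\mu|)$ used in [20] are not $K$-universal for any $K$ when $r\le1/4$. We mainly use the following two families.

**Definition 2.3.** The *thermometer map* with $m$ levels has $q=dm$ and is
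$$
\varphi(x)=(\psi(x_1),\dots,\psi(x_d)),\qquad \psi(t)=\Big(\min\big\{(t-\tfrac{i-1}{m})_+,\tfrac1m\big\}\Big)_{i=1}^m .
$$
The *Fourier map* with frequencies $\xi_1,\dots,\xi_N\in\mathbb R^d$ has $q=2N$ and is
$$
\varphi(x)=\big(\cos\langle\xi_i,x/r\rangle,\ \sin\langle\xi_i,x/r\rangle\big)_{i=1}^N .
$$

## 3 Certification and Analysis of Universal Feature Maps

We first state the full characterization. Section 3.1 gives its upper bounds, and Section 3.2 gives its lower bounds and treats other feature norms. Section 3.3 shows how to avoid the loss by changing the certificate. Define
$$
\kappa=\min_{s>0}\frac{s}{1-e^{-s^2/2}}=2.216\ldots
$$

**Theorem 3.1.** *For every $p\in[1,\infty]$, there is $C_p$ such that, whenever $q\ge C_pd^3/r$,*
$$
K_p(d,q,r)=
\begin{cases}
1+o(1) & \text{if } p=1,\\
\Theta\big((\log d)^{1/p}\big) & \text{if } 1<p<2,\\
\kappa+o(1) & \text{if } p=2,\\
\Theta\big(d^{1/2-1/p}+d^{1-1/p}q^{-1/p}\big) & \text{if } 2<p<\infty,\\
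\Theta\big(1+d/\log q\big) & \text{if } p=\infty.
\end{cases}
$$

The loss is not monotone in $p$: it is bounded at $p=1$ and $p=2$, and unbounded between them. The ordering of $\ell_1$, $\ell_2$ and $\ell_\infty$ is consistent with the advantage for $\ell_1$ observed in [20], although our theorem concerns worst-case data.

### 3.1 Certified Robustness Guarantees

For $\ell_1$ and quantized data, convexity costs nothing.

**Theorem 3.2.** *Let $p=1$, and let $\varphi$ be the thermometer map into $\ell_1^{dm}$.*

1. *If $m>d/r$, then $\varphi$ is $(1-\frac{d}{mr})^{-1}$-universal.*
2. *Let $X_1\subseteq\{0,\frac1m,\dots,1\}^d$ and $X_2\subseteq Q$ be nonempty, closed and disjoint. Some input-convex ReLU head classifies both sets correctly and has $R(x)=\operatorname{dist}_1(x,X_2)$ for every $x\in X_1$.*

For 8-bit images, $m=255$ suffices for the second statement, at all radii simultaneously. No classifier that is correct on $X_2$ has a larger true radius at any point of $X_1$.

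**Theorem 3.3.** *For $p>1$ and $q\ge C_pd^3/r$, the upper bounds in Theorem 3.1 hold. For finite $p$, they are attained by Fourier maps. Moreover,*
$$
K_p^*(d,q,r)\lesssim 1\quad(1<p\le2),\qquad K_p^*(d,q,r)\lesssim d^{1/2-1/p}\quad(2<p\le\infty).
$$

### 3.2 Limits of All Feature Maps

**Features with the input norm.** The next theorem assumes nothing about the feature map beyond Lipschitz continuity, and nothing about the head beyond convexity.

**Theorem 3.4.** *For every $q\ge1$:*

1. *If $1<p<2$, then $K_p(d,q,r)\gtrsim(\log d)^{1/p}$.*
2. *$K_2(d,q,r)\ge\kappa-o(1)$.*
3. *If $2<p<\infty$, then $K_p(d,q,r)\gtrsim d^{1/2-1/p}+d^{1-1/p}q^{-1/p}$.*
4. *$K_\infty(d,q,r)\gtrsim d/\log(dq)$.*

By (2), it suffices to find an input whose feature vector is close to an average of the features of distant inputs. For $1<p<2$, we average over perturbations at about $\log d$ sparsity levels, and show that the levels compete for one Lipschitz budget. For $p>2$, we perturb only two coordinates at a time. The resulting hard dataset has one sensitive point and $\lfloor d/2\rfloor$ other points.

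**Features with an arbitrary norm.** Theorem 3.3 shows that another feature norm removes the logarithm for $1<p<2$. For $p>2$, the polynomial barrier survives.

**Theorem 3.5.** *There is an absolute constant $c>0$ such that, for all $p\in[2,\infty]$ and $q\ge1$,*
$$
K_p^*(d,q,r)\ge c\,\frac{d^{1/2-1/p}}{\log(2q)}.
$$

Bounded loss therefore requires $\exp(\Omega(d^{1/2-1/p}))$ features under any norm.

*Remark 3.6.* One might tighten (1) by replacing its denominator with the exact global Lipschitz constant of $y\mapsto\langle w,\varphi(y)\rangle$. Theorem 3.5 covers this certificate too. After restricting the feature space to the span of the differences $\varphi(x)-\varphi(y)$, that constant is a norm of $w$, and $\varphi$ is 1-Lipschitz for the dual norm.

Our bounds on $K_p^*$ differ by a factor $\log q$, which we have not removed.

**Open Problem 3.7.** Determine $K_p^*(d,q,r)$ up to a constant factor for $p>2$.

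### 3.3 A Nearly Lossless Certificate

Formula (1) makes two relaxations. It replaces $g$ by a tangent plane, and then bounds the change of that plane by a global Lipschitz constant. We now show that the second step causes the barriers above.

Let $\varphi$ be the thermometer map, let $g(\varphi(x))>0$, and split a subgradient into blocks $w=(w_1,\dots,w_d)$. Define
$$
W_j(t)=\langle w_j,\psi(x_j)-\psi(t)\rangle,\qquad t\in[0,1].
$$
For $p<\infty$, set
$$
R^\sharp(x)^p=\sup_{\lambda\ge0}\Big\{\lambda\, g(\varphi(x))+\sum_{j=1}^d\min_{t\in[0,1]}\big(|t-x_j|^p-\lambda W_j(t)\big)\Big\}.
$$
For $p=\infty$, set
$$
R^\sharp(x)=\sup\Big\{\rho\ge0:\ \sum_{j=1}^d\ \max_{t\in[0,1],\ |t-x_j|\le\rho}W_j(t)<g(\varphi(x))\Big\}.
$$

**Theorem 3.8.** *Let $p\in[1,\infty]$. For every convex head and every subgradient, $R^\sharp(x)$ is a valid certified $\ell_p$-radius. If $m>2d^{1/p}/r$, then every $r$-separated pair admits a convex head that classifies it correctly and has, at each $x\in X_1$, a subgradient with*
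$$
R^\sharp(x)\ge r-2d^{1/p}/m .
$$

Thus $O(d^{1+1/p}/(\varepsilon r))$ features give loss $1+\varepsilon$. Each $W_j$ has $m$ affine pieces, on each of which the inner optimization is explicit. After one forward and one backward pass, each trial value of $\lambda$ or $\rho$ costs $O(q)$ operations. Every $\lambda$, and every feasible $\rho$, gives a valid radius.

## 4 Conclusion

We have determined the worst-case loss of the feature-convex certificate with an optimal fixed feature map, for every $\ell_p$-norm. Thermometer codes are asymptotically optimal for $\ell_1$, and Gaussian Fourier features for $\ell_2$. For every other $p$, polynomially many features force a loss that grows with dimension. A coordinatewise treatment of the tangent plane removes this loss.

These are representation results. Our heads may use one neuron per sensitive sample, and we make no claim about training or generalization. Whether small trained heads can approach these radii on natural data remains to be studied.

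---

# Supplementary Material

## A Proofs of the Guarantees

### A.1 Proof of Proposition 2.2

Statement 1 implies statement 2. Assume statement 2, fix $x$, and let $F=\{y\in Q:\|x-y\|_p\ge r\}$. If $F$ is empty, take $w_x=0$.

Otherwise, let $z\in\operatorname{conv}\varphi(F)$, and choose a finite $X_2\subseteq F$ with $z\in\operatorname{conv}\varphi(X_2)$. The head and subgradient for $(\{x\},X_2)$ satisfy
$$
0\ge g(z)\ge g(\varphi(x))-\|w\|_{E^*}\|\varphi(x)-z\|_E .
$$
Hence $\|\varphi(x)-z\|_E\ge Lr/K$. Separating $\operatorname{conv}\varphi(F)$ from the open ball of radius $Lr/K$ around $\varphi(x)$ gives statement 3.

Now assume statement 3. Given an $r$-separated pair, put
$$
g(z)=\sup_{x\in X_1}\big(Lr/K+\langle w_x,z-\varphi(x)\rangle\big).
$$
This function is finite, convex and 1-Lipschitz, so all its subgradients have dual norm at most 1. We have $g\circ\varphi\le0$ on $X_2$ and $g\circ\varphi\ge Lr/K$ on $X_1$. This proves statement 1.

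Finally, a maximum of affine functions $A_1,\dots,A_M$ equals $z_{M-1}+A_M$, where $z_0=0$ and $z_k=(z_{k-1}+A_k-A_{k+1})_+$. This is an input-convex ReLU network, as in [10]. ∎

### A.2 Proof of Theorem 3.2

Call $0,\frac1m,\dots,1$ the knots. If $h$ is continuous and affine between consecutive knots, then $h(t)=h(0)+\langle s,\psi(t)\rangle$, where $s$ lists its slopes. Thus a sum $\sum_jh_j(y_j)$ of such functions is affine in $\varphi(y)$, with the slopes as coefficients. Also, $\varphi$ is an $\ell_1$-isometry.

For the first claim, let $\bar x$ be a grid point nearest to $x$. The function $y\mapsto-\|y-\bar x\|_1$ is affine in $\varphi(y)$, with a coefficient vector $w_x$ whose entries are $\pm1$. Therefore
$$
\langle w_x,\varphi(x)-\varphi(y)\rangle=\|y-\bar x\|_1-\|x-\bar x\|_1\ge\|y-x\|_1-d/m,
$$
and Proposition 2.2 applies.

For the second claim, let $A_x$ be the affine function with $A_x(\varphi(y))=\operatorname{dist}_1(x,X_2)-\|y-x\|_1$, and put $g=\max_{x\in X_1}A_x$. Then $g\circ\varphi\le0$ on $X_2$, and all subgradients have $\ell_\infty$-norm at most 1. So $R(x)\ge\operatorname{dist}_1(x,X_2)$ on $X_1$. Validity of (1) forces equality. ∎

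### A.3 Proof of Theorem 3.3

We first recall uniform convergence of Fourier features [21] in the form we need.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, where $\mathbb E\|\xi\|_1\le D$ and $D\ge1$. Let $0<\varepsilon<1$. If $N\ge C\varepsilon^{-2}d\log(2D/(\varepsilon r))$ for a suitable absolute $C$, then with probability at least $0.8$,*
$$
\sup_{\|v\|_\infty\le1/r}\Big|\frac1N\sum_i\cos\langle\xi_i,v\rangle-\mathbb E\cos\langle\xi,v\rangle\Big|\le\varepsilon .
$$

*Proof.* With probability at least $0.9$, we have $\frac1N\sum_i\|\xi_i\|_1\le10D$. The difference is then $11D$-Lipschitz in $\ell_\infty$. Take an $\varepsilon/(22D)$-net of size at most $(C'D/(\varepsilon r))^d$. By Hoeffding's inequality, the difference exceeds $\varepsilon/2$ in absolute value at a given point with probability at most $2e^{-N\varepsilon^2/8}$. A union bound finishes the proof. ∎

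Let $N=\lfloor q/2\rfloor$, padding with a zero feature if needed. Let $\Xi$ have rows $\xi_i$, and give the Fourier features the $\ell_a$-norm, where $1\le a<\infty$. Put
$$
\gamma=\inf\Big\{\frac1N\sum_i\big(1-\cos\langle\xi_i,v\rangle\big):\ \|v\|_p\ge1,\ \|v\|_\infty\le1/r\Big\}.
$$
We have $\operatorname{Lip}(\varphi)\le2^{1/a}\|\Xi\|_{p\to a}/r$ and $\|\varphi(x)\|_{a'}\le(2N)^{1/a'}$. Moreover, $\langle\varphi(x),\varphi(x)-\varphi(y)\rangle\ge N\gamma$ whenever $\|x-y\|_p\ge r$. Taking $w_x=\varphi(x)/\|\varphi(x)\|_{a'}$ in (2) shows that $\varphi$ is $K$-universal with
$$
K=2N^{-1/a}\|\Xi\|_{p\to a}/\gamma. \tag{3}
$$
For $a=2$, the factor 2 can be omitted, since $\operatorname{Lip}(\varphi)\le\|\Xi\|_{p\to2}/r$ and $\|\varphi(x)\|_2=\sqrt N$.

In each case below, $D\lesssim d^2$. Hence Lemma A.1 applies with $\varepsilon=0.1$ when $C_p$ is large, and with any fixed $\varepsilon$ when $d$ is large. We bound $\|\Xi\|_{p\to a}$ with probability at least $1/2$, so some realization satisfies both estimates.

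**The case $p=2$.** Take $\xi\sim\mathcal N(0,s^2I)$, where $s$ attains the minimum defining $\kappa$. Then $\gamma\ge1-e^{-s^2/2}-\varepsilon$. An $N\times d$ standard Gaussian matrix has spectral norm at most $\sqrt N+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ [11]. Thus
$$
K_2\le\frac{s\,\big(1+(\sqrt d+2)/\sqrt N\big)}{1-e^{-s^2/2}-\varepsilon}.
$$
This gives $K_2\lesssim1$ for all $d$, and $K_2\le\kappa+o(1)$.

**Fourier maps for $p>2$.** Take $\xi\sim\mathcal N(0,I)$. Since $\|v\|_2\ge\|v\|_p$, we get $\gamma\ge1/4$. The inequality $\|\Xi\|_{p\to2}\le d^{1/2-1/p}\|\Xi\|_{2\to2}$ gives the bound on $K_p^*$, including $p=\infty$.

For finite $p$, we use Chevet's inequality [23, Theorem 8.7.1]:
$$
\mathbb E\sup_{v\in S,\,w\in T}\langle\Xi v,w\rangle\lesssim\operatorname{rad}(S)\,\mathbb E\sup_{w\in T}\langle G,w\rangle+\operatorname{rad}(T)\,\mathbb E\sup_{v\in S}\langle G',v\rangle .
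$$
Here $G,G'$ are standard Gaussian vectors, and $\operatorname{rad}$ is the largest Euclidean norm in a set. For the unit balls of $\ell_p^d$ and $\ell_{p'}^N$, this gives
$$
\mathbb E\|\Xi\|_{p\to p}\lesssim d^{1/2-1/p}N^{1/p}+d^{1-1/p}.
$$
Markov's inequality and (3), with $a=p$, give the bound on $K_p$.

**The case $1<p<2$.** Let $\zeta$ have independent symmetric $p$-stable coordinates, normalized so that $\mathbb E\cos\langle\zeta,v\rangle=e^{-\|v\|_p^p}$. Then $\langle\zeta,v\rangle$ is distributed as $\|v\|_p\zeta_1$, and $\mathbb P(|\zeta_1|>t)\lesssim t^{-p}$ [22].

Choose $B=B(p)\ge1$ so that $\|\zeta\|_\infty>Bd^{1/p}$ has probability at most $0.1$. Set $\xi=0$ on this event and $\xi=\zeta$ otherwise. For $\|v\|_p\ge1$, we have $\mathbb E\cos\langle\xi,v\rangle\le e^{-1}+0.2$. So $\gamma\ge1/4$.

For $\|v\|_p=1$, we have $|\langle\xi,v\rangle|\le\min\{|\langle\zeta,v\rangle|,Bd\}$. Integrating the tail gives $\mathbb E|\langle\xi,v\rangle|^a\le\mu_a$ for $a\in\{1,p\}$, where $1\le\mu_1\lesssim1$ and $1\le\mu_p\lesssim\log d$. Chernoff's bound yields
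$$
\mathbb P\big(\|\Xi v\|_a^a\ge2N\mu_a\big)\le\exp\big(-N/(3B^2d^2)\big).
$$
A union bound over a $\frac12$-net of the $\ell_p$-sphere, of size at most $5^d$, gives $\|\Xi\|_{p\to a}\le2(2N\mu_a)^{1/a}$ with probability at least $1/2$. Using $a=p$ in (3) gives $K_p\lesssim(\log d)^{1/p}$. Using $a=1$ gives $K_p^*\lesssim1$.

**The case $p=\infty$.** Let $t=\lfloor\log_8\sqrt q\rfloor\ge1$. Partition the coordinates into $b=\lceil d/t\rceil$ blocks $J$ of size at most $t$. For each block, each scale $\rho_i=2^ir\le1$ with $i\ge0$, and each $z\in\frac{\rho_i}{2}\{0,\dots,7\}^J$, include the 1-Lipschitz feature
$$
\varphi_{J,i,z}(x)=\big(\operatorname{dist}_\infty(x_J,\ z+4\rho_i\mathbb Z^J)-\rho_i/4\big)_+ .
$$
There are at most $d(1+\log_2(1/r))\sqrt q\le q$ features.

Given $x$, select for each $(J,i)$ a shift $z$ whose feature vanishes at $x$. Give it weight $-2^{-i-1}/b$, and give all other features weight zero. Then $\|w_x\|_1\le1$, and every term of $\langle w_x,\varphi(x)-\varphi(y)\rangle$ is nonnegative.

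If $\|x-y\|_\infty\ge r$, then $\rho_i\le|x_j-y_j|<2\rho_i$ for some $i$ and $j$. The selected feature for that scale and the block containing $j$ is at least $\rho_i/2$ at $y$. Its term is at least $r/(4b)$. Hence $K_\infty\le4b\lesssim1+d/\log q$. ∎

### A.4 Proof of Theorem 3.8

If $g(\varphi(y))\le0$, the subgradient inequality gives $\sum_jW_j(y_j)\ge g(\varphi(x))$. For $p=\infty$, this implies $\|y-x\|_\infty\ge R^\sharp(x)$. For finite $p$ and $\lambda\ge0$, it implies
$$
\|y-x\|_p^p\ge\lambda g(\varphi(x))+\sum_j\big(|y_j-x_j|^p-\lambda W_j(y_j)\big).
$$
This proves validity.

For the second claim, first let $p<\infty$. Let $h_{x,j}$ interpolate $t\mapsto(|t-x_j|-1/m)_+^p$ linearly between the knots. Then
$$
(|t-x_j|-1/m)_+^p\le h_{x,j}(t)\le|t-x_j|^p .
$$
The first inequality follows from convexity. The second holds because both knots adjacent to $t$ are within $1/m$ of it.

Put $\rho=r-d^{1/p}/m$. As in Section A.2, define affine functions by $A_x(\varphi(y))=\rho^p-\sum_jh_{x,j}(y_j)$, and let $g=\sup_{x\in X_1}A_x$. The coefficients are bounded, so $g$ is finite. The triangle inequality in $\ell_p$ gives $g\circ\varphi\le0$ on $X_2$.

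For $x\in X_1$, we have $g(\varphi(x))=A_x(\varphi(x))=\rho^p$. Thus $\nabla A_x$ is a subgradient at $\varphi(x)$, and it gives $W_j=h_{x,j}$. Taking $\lambda=1$ yields $R^\sharp(x)\ge\rho$.

For $p=\infty$, let $h_{x,j}$ interpolate $(|t-x_j|-r+1/m)_+$. It vanishes when $|t-x_j|\le r-2/m$ and is at least $1/m$ when $|t-x_j|\ge r$. The same construction with $A_x(\varphi(y))=1/m-\sum_jh_{x,j}(y_j)$ gives $R^\sharp(x)\ge r-2/m$. ∎

## B Proofs of the Lower Bounds

Throughout this appendix, $\varphi$ is $K$-universal. Integrals over tori use the uniform probability measure.

### B.1 Reduction to a Torus

Let $n=\lfloor d/2\rfloor$ and $\mathbb T=\mathbb R/4\mathbb Z$. For $v\in\mathbb R^n$, let $|v|_p$ be its $\ell_p$-distance to $4\mathbb Z^n$.

Parametrize the boundary of $[0,1]^2$ by arc length as $\chi\colon\mathbb T\to\mathbb R^2$. Two boundary points at cyclic distance $s$ have $\ell_\infty$-distance at least $s/2$ and $\ell_1$-distance at most $s$. Define $\iota(\theta)=r(\chi(\theta_1),\dots,\chi(\theta_n))\in Q$, appending a zero if $d$ is odd. Then
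$$
\tfrac r2|v|_p\le\|\iota(\theta+v)-\iota(\theta)\|_p\le r|v|_p .
$$
The map $\Phi=\varphi\circ\iota/(r\operatorname{Lip}(\varphi))$ therefore satisfies
$$
\|\Phi(\theta+v)-\Phi(\theta)\|_E\le|v|_p. \tag{4}
$$
By (2), the quantity $\langle w_{\iota(\theta)},\Phi(\theta)-\Phi(\theta+v)\rangle$ is at least $1/K$ when $|v|_p\ge2$. By (4), it is at least $-2$ otherwise. Since $K\ge1$, every random vector $v$ and every $\theta$ satisfy
$$
\|\Phi(\theta)-\mathbb E\,\Phi(\theta+v)\|_E\ge\frac1K-3\,\mathbb P(|v|_p<2). \tag{5}
$$

### B.2 A First-Moment Poincaré Inequality

Bounding the left side of (5) by the Lipschitz condition alone gives only a constant lower bound on $K$. The next lemma bounds it using the *first* moment of the directional derivative, which can be much smaller than the $p$th moment.

Let $v$ be a bounded symmetric random vector in $\mathbb R^n$, and let $v^{(t)}$ be a sum of $t$ independent copies. For Lipschitz $F\colon\mathbb T^n\to\mathbb R^q$, write $TF(\theta)=\mathbb EF(\theta+v)$ and
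$$
\|F\|_p^p=\int\sum_i|F_i|^p,\qquad [F]_t^p=\int\sum_i\Big(\mathbb E\big|\langle\nabla F_i(\theta),v^{(t)}\rangle\big|\Big)^p d\theta .
$$

**Lemma B.1.** *For $1<p<\infty$ and $0<\beta<1$,*
$$
\|F-TF\|_p\le\frac{2p}{2-2^\beta}\ \sup_{t\in\{1,2,4,\dots\}}t^{-\beta}[F]_t .
$$

*Proof.* Put $M(t)=\|(I-T^t)F\|_p$, and assume $M(1)>0$. Since $M$ is bounded, there is a first power of two $t$ with $M(2t)\le2^\beta M(t)$. By minimality, $M(t)\ge t^\beta M(1)$.

Set $S=T^t$ and $U=(I-S)F$. Write $a^{[s]}=|a|^s\operatorname{sign}(a)$, applied coordinatewise. Since $(I+S)U=(I-T^{2t})F$, Hölder's inequality gives
$$
\int\langle(I+S)U,U^{[p-1]}\rangle\le M(2t)M(t)^{p-1}\le2^\beta M(t)^p .
$$
Subtracting this from $\int\langle2U,U^{[p-1]}\rangle=2M(t)^p$ gives
$$
(2-2^\beta)M(t)^p\le\int\langle(I-S)U,U^{[p-1]}\rangle. \tag{6}
$$

For uniform $\theta$, the pair $(\theta,\theta+v^{(t)})$ is exchangeable. With $a_i=U_i(\theta+v^{(t)})$ and $b_i=U_i(\theta)$, the right side of (6) is therefore
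$$
\frac12\,\mathbb E\int\sum_i(a_i-b_i)\big(a_i^{[p-1]}-b_i^{[p-1]}\big).
$$
For all real $a,b$,
$$
(a-b)\big(a^{[p-1]}-b^{[p-1]}\big)\le2\big|a^{[p]}-b^{[p]}\big| .
$$
Indeed, if $a\ge b\ge0$, the left side is at most $(a-b)a^{p-1}\le a^p-b^p$, and the other same-sign cases are symmetric. For opposite signs, use $|a||b|^{p-1}+|b||a|^{p-1}\le|a|^p+|b|^p$.

Every Lipschitz $f$ on the torus satisfies $\int|f(\theta+h)-f(\theta)|\,d\theta\le\int|\langle\nabla f,h\rangle|$. Apply this to $f=U_i^{[p]}$ and use Hölder's inequality:
$$
(2-2^\beta)M(t)^p\le p\int\sum_i|U_i|^{p-1}\,\mathbb E\big|\langle\nabla U_i,v^{(t)}\rangle\big|\le p\,M(t)^{p-1}[U]_t .
$$
Finally, $[\cdot]_t$ is a translation-invariant seminorm, so Minkowski's inequality gives $[U]_t\le2[F]_t$. Combining this with $M(1)\le t^{-\beta}M(t)$ proves the lemma. ∎

We also need a standard interpolation estimate, which we prove for completeness.

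**Lemma B.2.** *Let $1<p<2$, and let $Z^{(k)}$ be a sum of $k$ independent copies of a symmetric real random variable $Z$. Then*
$$
\sum_{l\ge0}\Big(2^{-l/p}\,\mathbb E\big|Z^{(2^l)}\big|\Big)^p\lesssim\mathbb E|Z|^p .
$$

*Proof.* Represent $Z$ as $\epsilon z(u)$, where $\epsilon$ is a random sign, $u$ is independent and uniform on $(0,1]$, and $z\ge0$ is nonincreasing. For $h\ge0$, put $z_h=z(2^{-h-1})$ and $\alpha_h=2^{-h/p}z_h$. Monotonicity gives $\sum_h\alpha_h^p\le4\mathbb E|Z|^p$.

Split $Z$ according to the events $2^{-h-1}<u\le2^{-h}$. The $h$th piece has mean zero, is bounded by $z_h$, and is nonzero with probability at most $2^{-h}$. By the triangle inequality and by Cauchy–Schwarz, a sum of $2^l$ copies of it has first absolute moment at most $z_h\min\{2^{l-h},2^{(l-h)/2}\}$. Hence
$$
2^{-l/p}\,\mathbb E\big|Z^{(2^l)}\big|\le\sum_h\alpha_h\min\big\{2^{(l-h)(1-1/p)},\,2^{(l-h)(1/2-1/p)}\big\}.
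$$
The convolution kernel is summable over $\mathbb Z$ because $1<p<2$. Young's inequality concludes the proof. ∎

### B.3 Proof of Theorem 3.4, Parts 1 and 3

Let $Y_k$ be a sum of $k$ independent vectors uniform on $\{\pm e_1,\dots,\pm e_n\}$. By (4), the Jacobian $D\Phi$ has $\ell_p\to\ell_p$ norm at most 1 almost everywhere.

**Part 1.** Put $v_l=2\cdot2^{-l/p}Y_{2^l}$ and
$$
b_l^p=\int\sum_i\big(\mathbb E|\langle\nabla\Phi_i,v_l\rangle|\big)^p .
$$
Apply Lemma B.2 to $Z=\langle\nabla\Phi_i(\theta),Y_1\rangle$ for each $i$ and $\theta$. This gives
$$
\sum_{l\ge0}b_l^p\lesssim\int\frac1n\sum_j\sum_i|\partial_j\Phi_i|^p\le1. \tag{7}
$$

Suppose that $2^l\le n^{1/4}$. The steps of $Y_{2^l}$ use distinct coordinates except with probability at most $n^{-1/2}$, and in that case $|v_l|_p=2$. Also, a sum of $2^h$ copies of $v_l$ is distributed as $2^{h/p}v_{l+h}$. Fix $\beta\in(1/p,1)$. Then (5) and Lemma B.1 give
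$$
\big(1/K-3n^{-1/2}\big)_+^p\lesssim\sum_{h\ge0}2^{-h(p\beta-1)}\,b_{l+h}^p .
$$
Sum over the admissible $l$, of which there are $\gtrsim\log d$. By (7), the total on the right is bounded by a constant. Thus $1/K\lesssim(\log d)^{-1/p}+n^{-1/2}\lesssim(\log d)^{-1/p}$.

**Part 3.** Take $v=2Y_1$, so that (5) gives $\|\Phi-T\Phi\|_p\ge1/K$. Let $\xi\in\mathbb R^n$ and $1\le a\le2$. Conditioning on the coordinates $j_1,\dots,j_t$ used by the walk gives
$$
\big(\mathbb E|\langle\xi,Y_t\rangle|\big)^a\le\mathbb E\Big(\sum_{s\le t}\xi_{j_s}^2\Big)^{a/2}\le\frac tn\|\xi\|_a^a .
$$
Therefore
$$
t^{-1/a}[\Phi]_t\le2n^{-1/a}\Big(\int\sum_i\|\nabla\Phi_i\|_a^p\Big)^{1/p}.
$$
We use Lemma B.1 with $\beta=1/a$ for two values of $a$.

For $a=2$, let $\epsilon$ be uniform on $\{\pm1\}^n$. Since $p>2$, almost every $\theta$ satisfies
$$
\sum_i\|\nabla\Phi_i\|_2^p\le\mathbb E\sum_i|\langle\nabla\Phi_i,\epsilon\rangle|^p\le n .
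$$
Hence $1/K\lesssim n^{1/p-1/2}$.

For $a=p'$, every row satisfies $\|\nabla\Phi_i\|_{p'}\le1$. Hence $1/K\lesssim q^{1/p}n^{1/p-1}$. Together, these bounds prove the claim. ∎

### B.4 Proof of Theorem 3.4, Part 2

To preserve the constant, we fold the torus $(\mathbb R/2\mathbb Z)^d$ onto $Q$ by $\pi(\theta)_j=\operatorname{dist}(\theta_j,2\mathbb Z)$. The map $\Psi=\varphi\circ\pi/\operatorname{Lip}(\varphi)$ is 1-Lipschitz. Fix $0<\varepsilon<1$. Let $\theta$ be uniform, and independently let $v\sim\mathcal N(0,\sigma^2I)$ with $\sigma\sqrt d=(1+\varepsilon)r$.

Folding preserves the displacement $|v_j|$ unless the segment from $\theta_j$ to $\theta_j+v_j$ contains an integer. Given $v_j$, this has probability at most $|v_j|$. The expected loss of squared distance is thus at most $d\,\mathbb E|v_1|^3=O(r^2/\sqrt d)$. Since $\|v\|_2^2/r^2\to(1+\varepsilon)^2$ in probability,
$$
\delta:=\mathbb P\big(\|\pi(\theta+v)-\pi(\theta)\|_2<r\big)=o(1).
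$$
Write $T\Psi(\theta)=\mathbb E_v\Psi(\theta+v)$. As in the proof of (5), inequality (2) gives $\int\|\Psi-T\Psi\|_2\ge r/K-2\delta r$.

At frequency $\omega$, the operator $I-T$ has Fourier multiplier $1-e^{-\sigma^2\|\omega\|_2^2/2}\le\sigma\|\omega\|_2/\kappa$. By Parseval's identity,
$$
\int\|\Psi-T\Psi\|_2^2\le\frac{\sigma^2}{\kappa^2}\int\sum_j\|\partial_j\Psi\|_2^2\le\frac{\sigma^2d}{\kappa^2}.
$$
Thus $1/K\le(1+\varepsilon)/\kappa+2\delta$. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

### B.5 Proof of Theorem 3.4, Part 4

Let $G=(\mathbb Z/2n\mathbb Z)^n$ carry the cyclic $\ell_\infty$-metric, and write $a^j=a+ne_j$. For $f\colon G\to\mathbb R$, define
$$
s_f(a)=\sum_{j=1}^n\big(f(a)-f(a^j)\big)_+ .
$$
For 1-Lipschitz $f$, this sum can be as large as $n^2$. We show that it has an exponential tail at scale $n$.

**Lemma B.3.** *If $f$ is 1-Lipschitz and $a$ is uniform on $G$, then $\mathbb E\exp(s_f(a)/(3n))\le2(n+1)$.*

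*Proof.* The range of $f$ has length at most $n$. So $G$ splits into at most $n+1$ sets of the form $A=\{c\le f<c+1\}$. Fix one of them.

We run steps indexed by $(k,j)\in\{1,\dots,n\}^2$ in lexicographic order. Call $a\in A$ *active* at step $(k,j)$ if $f(a)-f(a^j)\ge k+1$. Each $a$ is active in at least $s_f(a)-2n$ steps.

Put $\lambda=1+1/(2n)$. At any time, let the weight $\omega(a)$ be $\lambda$ raised to the number of remaining steps at which $a$ is active. We also maintain a box $B$, initially $\{0\}$. Step $(k,j)$ replaces $B$ by $B+\{0,e_j\}$, so $B\subseteq\{0,\dots,k\}^n$ throughout that step. Define
$$
H(y)=\max\{\omega(a):a\in A,\ y\in a+B\},
$$
with $H(y)=0$ if $y$ is uncovered.

We claim that no step decreases $\sum_yH(y)$. Consider step $(k,j)$ and a line $\Lambda$ in direction $j$, which is a cycle of $2n$ points. The step does not change which translates $a+B$ meet $\Lambda$. If none of those $a$ is active, their weights stay fixed, and $H$ can only increase on $\Lambda$.

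Otherwise, before the step, some active $a$ covers a point $y\in\Lambda$. Then $y^j\in\Lambda$ is uncovered. Indeed, if $y^j\in a'+B$ with $a'\in A$, then $a^j$ is within distance $k$ of $a'$. This gives $f(a^j)\ge f(a')-k>f(a)-1-k$, contradicting activity.

It follows that each nonempty set $\{H>h\}\cap\Lambda$, for $h\ge0$, is a proper subset of the cycle. Enlarging $B$ adds at least one point to it, and so multiplies its size by at least $\lambda$. Integrating over $h$ shows that $\sum_\Lambda H$ is multiplied by at least $\lambda$. Updating the weights then divides this sum by at most $\lambda$. This proves the claim.

Initially $\sum_yH(y)=\sum_{a\in A}\omega(a)$, and finally $H\le1$. Since $\log\lambda\ge1/(3n)$,
$$
\sum_{a\in A}\exp\Big(\frac{s_f(a)-2n}{3n}\Big)\le|G| .
$$
Sum over the sets $A$ and use $e^{2/3}<2$. ∎

Now consider the $2q$ functions $f(a)=\pm\frac n2\Phi_i(2a/n)$. They are 1-Lipschitz by (4). Applying (5) with $v=2e_j$, for uniform $j$, shows that every $a\in G$ satisfies
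$$
\frac1K\le\frac2{n^2}\max_f s_f(a).
$$
Hence $e^{n/(6K)}\le\sum_f\exp(s_f(a)/(3n))$. Averaging over $a$ gives $e^{n/(6K)}\le4q(n+1)$, so
$$
K\ge\frac{n}{6\log(4q(n+1))}.
$$
This proves part 4. ∎

### B.6 Proof of Theorem 3.5

All norms in this proof are those of $L_2(\mathbb T^n;E)$ or of operators on it, and all constants are absolute. Let $\tau_j$ be translation by $2e_j$, and put $\Delta=\frac12\sum_j(I-\tau_j)$. By (5),
$$
\|\Delta\Phi\|\ge n/(2K). \tag{8}
$$
For $0<h\le2$, let $P_h$ average translations over $[-h,h]^n$. By (4), $\|(I-P_h)\Phi\|\le hn^{1/p}$. Put $D=\lceil\log_2(2q)\rceil$. We first show that
$$
\|\Delta P_h\|\lesssim D^2/h^2. \tag{9}
$$

On the character $e^{i\pi\langle k,\theta\rangle/2}$, with $k\in\mathbb Z^n$, the operator $\Delta$ acts by the number $\nu(k)$ of odd coordinates of $k$. The operator $P_h$ acts by $\prod_j\operatorname{sinc}(\pi hk_j/2)$, where $\operatorname{sinc}(x)=\sin(x)/x$. Since $|\operatorname{sinc}(x)|\le e^{-c\min\{x^2,1\}}$ for some $c>0$, this product has modulus at most $e^{-t\nu(k)}$, where $t=ch^2/4$.

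The multiplier of $A_l=\Delta^lP_h/l!$ is therefore at most $\nu^le^{-t\nu}/l!\le t^{-l}$ in modulus. By John's theorem, the norm of $E$ is within a factor $\sqrt q$ of a Euclidean norm. Parseval's identity then gives $\|A_l\|\le\sqrt q\,t^{-l}$.

For $s\ge0$, the operator
$$
\sum_{l\ge0}(-s)^lA_l=e^{-s\Delta}P_h=P_h\prod_j\Big(\frac{1+e^{-s}}2I+\frac{1-e^{-s}}2\tau_j\Big)
$$
is an average of translations, and so has norm at most 1. For $0\le s\le t/2$, the terms with $l>D$ have total norm at most $\sqrt q\,2^{-D}\le1$. Thus $\sum_{l\le D}(-s)^lA_l$ has norm at most 2 on this interval.

Markov's polynomial inequality states that a real polynomial of degree at most $D$, bounded by $M$ on an interval of length $\ell$, has derivative bounded there by $2D^2M/\ell$. Apply it at $s=0$ after pairing the operator polynomial with a unit vector and a unit functional. This gives $\|A_1\|\le8D^2/t$, which proves (9).

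If $D>\sqrt n$, the theorem follows from $K\ge1$. Otherwise, choose an integer power of two $h_0\in(D/(2\sqrt n),D/\sqrt n]$. Let $h_i=2^ih_0$, stopping at $h_J=2$, and put $R_i=P_{h_0}\cdots P_{h_i}$. Then $R_J\Phi$ is constant, and
$$
\Phi-R_J\Phi=(I-P_{h_0})\Phi+\sum_{i=1}^JR_{i-1}(I-P_{h_i})\Phi .
$$
All these operators commute with $\Delta$, and each $P_h$ is a contraction. Using $\|\Delta\|\le n$ on the first term and (9) on the others gives
$$
\|\Delta\Phi\|\lesssim n^{1/p}\Big(nh_0+\sum_{i=1}^J\frac{D^2}{h_i}\Big)\lesssim D\,n^{1/2+1/p}.
$$
Comparison with (8) proves the theorem. ∎

### B.7 Proof of Theorem 3.1

For $p=1$, take $m=\lfloor q/d\rfloor\ge d^2/r$ in Theorem 3.2. This gives $1\le K_1\le(1-1/d)^{-1}$. For $p>1$, combine Theorems 3.3 and 3.4. When $p=\infty$, also use $K_\infty\ge1$ and $\log(dq)\le2\log q$. ∎
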